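# The Worth of Common Random Numbers for Differentiable Sample Paths: One Logarithm under Sub-Gaussian Noise in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many oracle calls common random numbers (CRN) can save when a smooth objective is observed through function values and gradients with light-tailed noise. We construct an emulator that runs an arbitrary CRN algorithm on fresh, independent replications. Up to any fixed total variation error, the algorithm sees a valid oracle with the same objective and continuously differentiable sample paths. Guarantees that hold for all such oracles therefore survive without CRN. In fixed dimension, $n$ calls with unlimited adaptive reuse of seeds are replaced by $O(n\log n)$ calls under sub-Gaussian noise and by $O(n\log^2 n)$ calls under subexponential noise. An estimation problem shows that the first bound is optimal. An anytime version preserves almost sure guarantees at polylogarithmic cost. If the noise is bounded direction by direction and the evaluations of each seed are $\rho$ apart, the overhead is polylogarithmic in $n/\rho$ and independent of the dimension. With Hölder or Lipschitz gradient noise and a Lipschitz Hessian, CRN can save a power of $n$, but in fixed dimension two evaluations per seed recover the saving up to logarithmic factors.

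## 1 Introduction

We give a general method for removing common random numbers from first-order stochastic optimization algorithms. CRN means evaluating one random seed at several design points, so that part of the noise cancels when the points are compared.

Ha, Shashaani and Pasupathy [2] ask whether CRN affects the complexity of optimization, and how the answer depends on the oracle and on sample-path regularity. For the regularized trust-region method Reg-ASTRO, Ha, Shashaani and Tran-Dinh [1] report almost sure sample complexities of $\tilde O(\epsilon^{-4.5})$ without CRN and $\tilde O(\epsilon^{-3.5})$ with CRN. The second bound uses conditions on the trajectory, but it asks the sample paths only to be differentiable.

Two upper bounds cannot tell us whether the gain belongs to CRN or to the algorithm. We compare the two kinds of oracle access directly, for all algorithms and all goals at once.

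### 1.1 Problem Statement

Consider
$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x,\xi)].$$
An oracle call at $x$ with seed $\xi$ returns $F(x,\xi)$ and a vector $G(x,\xi)$ with mean $\nabla f(x)$. Write $E=F-f$ and $E^g=G-\nabla f$ for the errors, and let
$$\|Y\|_{\psi_q}=\inf\{s>0:\mathbb E\exp((|Y|/s)^q)\le2\}.$$
Fix $q\in\{1,2\}$ and a regularity index $\alpha\in[0,1]$.

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz. If $\alpha>0$, so is $\nabla^2f$.

**Assumption 2 (Light Tails).** For all $x$ and all unit vectors $w$, $\|E(x,\xi)\|_{\psi_q}\le\sigma$ and $\|w^\top E^g(x,\xi)\|_{\psi_q}\le\sigma$.

**Assumption 3 (Sample-path Regularity).** Almost surely, $F(\cdot,\xi)$ is continuously differentiable and $G=\nabla F$. If $\alpha>0$, then for all $x,x'$ and all unit $w$,
$$\|w^\top(E^g(x,\xi)-E^g(x',\xi))\|_{\psi_q}\le\sigma\|x-x'\|^\alpha .$$

Let $\mathcal C_\alpha(f)$ be the class of oracles for $f$ that satisfy Assumptions 2 and 3. The noise law may depend on $x$ and is unknown. For i.i.d. seeds, the case $q=1$, $\alpha=0$ is the noise model of [1, Assumptions 2, 3 and 6], up to constants depending on $d$. The case $\alpha=1$ is the light-tailed form of mean-squared smoothness.

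Let $\xi_1,\xi_2,\dots$ be i.i.d. seeds. We distinguish three kinds of algorithm.

- A *CRN algorithm* repeatedly chooses a point $x$ and a label $i$, using its history and private randomness, and observes $(F,G)(x,\xi_i)$.
- A *one-point algorithm* never repeats a label.
- A *two-point algorithm* uses each label at no more than two points, chosen together.

Cost is the number of oracle calls. Arithmetic is exact and is not counted.

### 1.2 Common Random Numbers and Sample Reuse

The classical theory of CRN concerns particular estimators. It gives conditions for variance reduction [3] and compares CRN finite differences with pathwise derivatives [4]. In optimization, two evaluations per seed yield optimal rates for zeroth-order convex problems [5], and they underlie variance-reduced gradient methods [6].

Several rates are known for the particular goal of finding a stationary point. With a Lipschitz Hessian, $O(\epsilon^{-3.5})$ is attainable without CRN [7]. The high-dimensional lower bounds of Arjevani et al. [8] allow shared seeds. Recent lower bounds allow persistent reuse in second-order and zeroth-order problems [9, 10]. Each of these results treats one objective class and one goal, and its lower bound uses a family built for that purpose. We know of no earlier reduction that removes seed reuse from an arbitrary algorithm.

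Our approach belongs to the comparison of statistical experiments. It uses a sequential form of the Hansen–Torgersen comparison of linear normal experiments [11]. It also uses Bernoulli factories [12, 13] to change the noise law, in the spirit of the reductions in [14].

### 1.3 Summary of Insight and Results

One CRN difference is easy to replace. If $U$ is uniform on $[0,1]$, then $G(x+Us,\xi)^\top s$ is unbiased for $f(x+s)-f(x)$, and its standard deviation is $O(\|s\|)$ for small $s$. A CRN algorithm receives much more. Its $n$ evaluations of one seed give $\binom n2$ mutually consistent differences, each accurate at its own scale, at points chosen after seeing the same noise.

We show that for a suitable multiscale Gaussian noise field, all of this information is dominated by $O(n)$ independent measurements of the elementary kind above. These measurements can be bought as the queries arrive and then recombined into the correlated responses that the algorithm expects. Table 1 lists the resulting costs.

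**Table 1.** Calls needed to emulate $n$ CRN calls. TV means a fixed total variation error.

| Paths | Dimension | Tails | Points per seed | Calls | Guarantee |
|---|---|---|---|---|---|
| $\alpha=0$ | fixed | $q=2$ | 1 | $\Theta(n\log n)$ | TV (Theorems 1, 3) |
| $\alpha=0$ | fixed | $q=1$ | 1 | $O(n\log^2n)$ | TV (Theorem 1) |
| $0<\alpha\le1$ | fixed | $q=1,2$ | 2 | $O(n\log^{2/q}n)$ | TV (Theorem 1) |
| $0\le\alpha\le1$ | fixed | $q=1,2$ | 1 if $\alpha=0$, else 2 | $O(n\log^6n)$ a.s. | almost sure (Theorem 2) |
| $\alpha=0$ | any | $q=1,2$ | 1 | $O(n\log^9(n/\rho))$ | TV, resolution $\rho$ (Theorem 4) |

Thus, in fixed dimension, sample-path differentiability alone never lets CRN improve a worst-case complexity exponent, whether minimax or almost sure. For every $\alpha>0$ there is a problem where it does (Theorem 3), and pairs of evaluations then suffice.

**Remark 1.** The results concern guarantees that hold throughout $\mathcal C_\alpha(f)$. A particular oracle may have more structure, such as noise that is constant in $x$, and CRN may then help far more.

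## 2 Preliminaries

### 2.1 Notation and Terminology

The norm $\|\cdot\|$ is Euclidean, $e_1,\dots,e_d$ are the coordinate vectors, and $\mathsf Du=(u,\nabla u)$. We write KL for relative entropy. Positive constants $C$ and $c$ may change from line to line.

### 2.2 Key Definitions

**Definition 1 (Transcript and Resolution).** The *transcript* of an algorithm consists of its private randomness, queries and responses. It determines all iterates and outputs. An algorithm has *resolution* $\rho$ if distinct points queried with the same label are always at distance at least $\rho$.

**Definition 2 (Reading).** A *reading* of a linear functional $\lambda$ is a variable whose conditional law, given the past, is $N(\lambda(f),1)$.

**Definition 3 (Information).** A centered Gaussian field $Z$ is *regular* if it has $C^1$ paths and $(\mathsf DZ(x))_{x\in X}$ has nonsingular covariance for every finite set $X$. For $v:\mathbb R^d\to\mathbb R^{1+d}$, put
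$$I_X(v)=\sup\{\mu(v)^2:\operatorname{Var}\mu(\mathsf DZ)\le1\},$$
where $\mu$ ranges over the functionals $\mu(v)=\sum_{x\in X}c_x^\top v(x)$. Let $\mathbb P_v$ be the law of the transcript when query $(x,i)$ is answered by $v(x)+\mathsf DZ_i(x)$, with independent copies $Z_i$ of $Z$.

In particular, $\mathbb P_{\mathsf Df}$ is the law under the oracle $f+Z$.

### 2.3 Existing Results

Besides standard concentration and entropy inequalities, we use two results.

**Lemma 1 (Huber [12]).** Let $A>1$ and suppose that $Ap\le1/2$. Without knowing $p$, one can generate an exact Bernoulli$(Ap)$ variable from at most $19A$ Bernoulli$(p)$ variables in expectation.

**Lemma 2 (Callahan and Kosaraju [15]).** Every set of $N$ points in $\mathbb R^d$ has at most $C_dN$ pairs of subsets $(\mathcal A,\mathcal B)$ with the following properties. Both diameters are at most $\operatorname{dist}(\mathcal A,\mathcal B)>0$. For any two distinct points, some pair has one of them in $\mathcal A$ and the other in $\mathcal B$.

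## 3 The Seed Emulator

### 3.1 Algorithm and Main Ingredients

The emulator takes a regular field $Z$, a linear map $T$ from functions to $\mathbb R^{1+d}$-valued functions, and a purchase rule $\Lambda$. The rule assigns a finite list of linear functionals to every finite sequence $X$ of points. The list only grows when $X$ is extended, and it must satisfy
$$I_X(Tu)\le\sum_{\lambda\in\Lambda(X)}\lambda(u)^2\qquad\text{for every }u\in C^1(\mathbb R^d).\tag{1}$$
For each label, the emulator holds a *reserve* of functionals $\nu_1,\dots,\nu_r$ together with a vector $R$ of their unused readings.

**Algorithm 1 (Seed emulator).** On receiving the query $(x,i)$:

1. If $x$ is already in the point list $X_i$ of label $i$, repeat the stored response and stop. Otherwise append $x$ to $X_i$.
2. Obtain a reading of every new functional in $\Lambda(X_i)$ and append it to the reserve of label $i$.
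3. For each of the $d+1$ coordinate functionals at $x$, do the following.
   - Orthonormalize it against the earlier $\mu_1,\dots,\mu_{t-1}$ of this label, in the inner product $\operatorname{Cov}(\mu(\mathsf DZ),\mu'(\mathsf DZ))$. This defines $\mu_t$ and writes the coordinate as $\sum_{s\le t}\gamma_s\mu_s$.
   - Append the zero functional, with a fresh $N(0,1)$ reading, to the reserve. Find a unit vector $w$ with $\mu_t\circ T=\sum_lw_l\nu_l$.
   - Apply an orthogonal matrix with first row $w^\top$ to both $\nu$ and $R$. Remove the first entry of each, and call the removed reading $Y_t$.
   - Return $\sum_{s\le t}\gamma_sY_s$ for this coordinate.

**Lemma 3.** (a) If (1) holds, Algorithm 1 is well defined and its transcript has law $\mathbb P_{Tf}$.

(b) For any $v,v'$ and any finite query budget,
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le\tfrac12\,\mathbb E_v\sum_iI_{X_i}(v-v').$$

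Both parts also hold for the continuation of a given history. In (a), one then empties the reserves and buys each $\Lambda(X_i)$ anew.

*Proof.* The responses and the variables $\mu_t(v+\mathsf DZ_i)$ determine one another sequentially. Under $\mathbb P_v$, Gaussian conditioning applied one query at a time shows that the next such variable is conditionally $N(\mu_t(v),1)$. Orthonormality gives $\sum_{s\le t}\mu_s(v)^2\le I_{X_i}(v)$. The chain rule for relative entropy proves (b).

For (a), we maintain two invariants. First, $\sum_l\nu_l(u)^2$ equals the sum of squares of the purchased functionals minus that of the removed ones. Second, given the transcript, the reserve vectors are independent and $R\sim N(\nu(f),\mathsf I)$. Purchases preserve both.

By (1) and the first invariant, $\mu_t(Tu)^2\le\sum_l\nu_l(u)^2$ for all $u$. Hence $\mu_t\circ T$ factors through $u\mapsto\nu(u)$, with a coefficient vector of norm at most one. The zero functional lets us raise this norm to one. After the rotation, the first coordinate of $R$ is $N(\mu_t(Tf),1)$ and is independent of the others. The response therefore has the required conditional law, and both invariants persist. ∎

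### 3.2 Gaussian Readings from Light-Tailed Replications

The oracle supplies unbiased estimators with unknown laws. The next lemma turns them into readings. Part (c) loses only a constant factor, which is needed for the sharp bound.

**Lemma 4.** Let $Y_1,Y_2,\dots$ be i.i.d. copies of $Y$ with mean $\theta$, and let $k,B\ge1$ be integers. The following procedures exist and do not depend on the law of $Y$. All constants are absolute.

(a) If $|Y|\le1$, one can generate an exact $N(\theta,1)$ variable from $N$ samples, where $\mathbb EN^2\le C$.

(b) From $N$ samples, where $\mathbb EN^2\le C(kB)^2$, one can generate a variable that is $N(\theta',1/k)$ conditionally on a pilot sample. If $\|Y-\theta\|_{\psi_1}\le s$ with $s\ge1$, then
$$\mathbb E(\theta'-\theta)^2\le Cs^2e^{-B/(Cs^2)}.$$

(c) Suppose $\|Y-\theta\|_{\psi_2}\le1$. There is a procedure whose pilot sample has size at most $Ck$ and is exceptional with probability at most $e^{-k}$. Given any other pilot, it uses at most $Ck$ samples in expectation, and its output is within total variation $e^{-k}$ of $N(\theta,1/k)$.

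*Proof.* (a) We use the standard Poisson exponentiation coin; see [13]. Draw $z$ from the density proportional to $e^{|z|-z^2/2}$, and draw $P\sim\text{Poisson}(2|z|)$. Accept $z$ with probability $\prod_{l\le P}(1+\operatorname{sgn}(z)Y_l)/2$, and otherwise repeat with new samples.

Given $z$, the acceptance probability is $e^{\theta z-|z|}$, so an accepted $z$ is $N(\theta,1)$. Each round succeeds with probability at least $1/(2\sqrt e)$, and $\mathbb EP^2\le C$. Minkowski's inequality over the rounds bounds $\mathbb EN^2$.

(b) Let $\theta_0$ be the mean of $B$ pilot samples. For further batch means $\bar Y$ of size $B$, clip $\bar Y-\theta_0$ to $[-1,1]$. Run (a) $k$ times on these variables, average, and add $\theta_0$. The conditional mean $\theta'$ satisfies
$$\mathbb E(\theta'-\theta)^2\le\mathbb E\big[(\bar Y-\theta_0)^2;\ |\bar Y-\theta_0|>1\big].$$
The Cauchy–Schwarz and Bernstein inequalities give the bound.

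(c) Let $K\in[C_0k,4C_0k]$ be a power of four, with $C_0\ge256$ large. The mean $\theta_0$ of $K$ pilot samples satisfies $|\theta_0-\theta|\le1$ except with probability $e^{-k}$. Fix such a pilot and put $D=Y-\theta_0$. Then $\mathbb P(|D|>t)\le2e^{-(t-1)^2}$ for $t\ge1$.

For $M=16,32,\dots,\sqrt K$, let $p_M^\pm=\mathbb E[\pm D/M;\ M/2<\pm D\le M]$. We have
$$\theta=\theta_0+\mathbb E[D;\ |D|\le8]+\sum_MM(p_M^+-p_M^-)+O(e^{-K/4}).$$
Averaging $K$ rescaled runs of (a) gives a Gaussian with mean $\mathbb E[D;|D|\le8]$ and variance $64/K$.

One sample yields a Bernoulli$(p_M^\pm)$ variable, and the tail bound gives $M^4p_M^\pm\le1/2$. Set
$$B_M=K\big(M^{-1}+(M/\sqrt K)^{1/2}\big),\qquad A_M=\min\{M^4,B_M\}.$$
Lemma 1 supplies Bernoulli$(A_Mp_M^\pm)$ variables. Run (a) on them $\lceil B_M/A_M\rceil$ times, average, and multiply by $M/A_M$. The expected cost is at most $CB_M$. The result is Gaussian with mean $Mp_M^\pm$ and known variance at most
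$$\frac{M^2}{A_MB_M}\le\frac1{M^2B_M}+\frac{M^2}{B_M^2}\le\frac1K\Big(\frac1M+\frac M{\sqrt K}\Big).$$

Generate all terms independently. The sums over $M$ are geometric, so the total expected cost is at most $CK$ and the total variance is at most $C/K\le1/k$. Add independent Gaussian noise to make the variance $1/k$. The omitted term causes a total variation error of at most $C\sqrt k\,e^{-K/4}\le e^{-k}$. ∎

## 4 Complexity Results in Fixed Dimension

We now construct the field and the purchase rule. Constants in Lemmas 5 and 6 depend only on $d$ and $\alpha$.

Let $\varphi$ be the tensor product of centered cubic B-splines. It is $C^2$ and is supported on $[-2,2]^d$. Put $h_j=2^{-j}$ for $j\ge0$. For a *node* $y\in h_j\mathbb Z^d$, let $\varphi_{j,y}(x)=\varphi((x-y)/h_j)$. Then $\sum_yu(y)\varphi_{j,y}=u$ for affine $u$. The refinement mask $(1,4,6,4,1)/8$ gives
$$\sum_{y'}c(y')\varphi_{j-1,y'}=\sum_y(\mathsf Mc)(y)\varphi_{j,y},\qquad(\mathsf Mc)(y)=\sum_{y'}\mathsf M_{yy'}c(y').$$
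Row $y$ of $\mathsf M$ is a probability distribution with mean $y$ and covariance $h_j^2\mathsf I$. It is supported on the *parents* of $y$, which satisfy $\|y-y'\|_\infty\le2h_j$.

Take $b_j>0$ with $\sum_jb_j\sqrt{j+1}<\infty$, and independent standard Gaussians $\zeta_{j,y}$. Define
$$Z=\sum_{j\ge0}b_jh_j^{1+\alpha}\sum_y\zeta_{j,y}\varphi_{j,y}.\tag{2}$$

A level-$j$ node is *active* for $X$ if $\|y-x\|_\infty<2h_j$ for some $x\in X$. Each level has at most $4^d|X|$ active nodes, and their parents are active. Inactive splines have zero value and gradient on $X$. Suppose that $u$ has the same values and gradients on $X$ as $\sum_j\sum_{y\text{ active}}g_j(y)\varphi_{j,y}$. Then Cauchy–Schwarz gives
$$I_X(\mathsf Du)\le\sum_jb_j^{-2}h_j^{-2-2\alpha}\sum_{y\text{ active}}g_j(y)^2.\tag{3}$$

Finally, let $u_j=\sum_yc_j^u(y)\varphi_{j,y}$, where
$$c_j^u(y)=u(y)-\mathbf 1_{\{\alpha>0\}}\frac{h_j}6\sum_{l=1}^d\big[\partial_lu(y+h_je_l)-\partial_lu(y)\big].\tag{4}$$
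This approximation is local and reproduces affine functions. Hence $\mathsf Du_j\to\mathsf Du$ pointwise for every $u\in C^1$.

The first lemma shows that the field is admissible and that it hides the fine structure of $f$.

**Lemma 5.** The field (2) is regular. If $\sum_jb_j^2\le c\sigma^2$, then $f+Z\in\mathcal C_\alpha(f)$. Under Assumption 1,
$$I_X(\mathsf Df-\mathsf Df_J)\le CL^2|X|\sum_{j>J}h_j^2/b_j^2.\tag{5}$$

*Proof.* A bounded set meets $O(2^{jd})$ level-$j$ supports, and the largest corresponding $|\zeta_{j,y}|$ has mean $O(\sqrt{j+1})$. Thus (2) converges locally in $C^1$ almost surely. If $\operatorname{Var}\mu(\mathsf DZ)=0$, then $\mu$ annihilates every $\mathsf Du_j$. It therefore annihilates every $\mathsf Du$, and $\mu=0$.

At most $4^d$ splines per level contribute at a point. They satisfy $\|\mathsf D\varphi_{j,y}\|\le Ch_j^{-1}$ and
$$\|\nabla\varphi_{j,y}(x)-\nabla\varphi_{j,y}(x')\|\le Ch_j^{-1-\alpha}\|x-x'\|^\alpha.$$
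Summing the variances verifies Assumptions 2 and 3.

The expression $c_j^u-\mathsf Mc_{j-1}^u$ vanishes for affine $u$. If $\alpha>0$, it also vanishes for quadratic $u$, because then $c_j^u=u-h_j^2\Delta u/6$ and $\mathsf Mu=u+h_j^2\Delta u/2$. Taylor's theorem gives $|c_j^f-\mathsf Mc_{j-1}^f|\le CLh_j^{2+\alpha}$. Apply (3) to $f-f_J=\sum_{j>J}(f_j-f_{j-1})$. ∎

The next lemma is the main step. The length of its list does not depend on the number of scales $J$.

**Lemma 6.** For every $J\ge1$ there is a growing list $\Lambda_J(X)$ of at most $C|X|$ functionals such that, for all $u\in C^1$,
$$I_X(\mathsf Du_J)\le C\Big(\max_{j\le J}b_j^{-2}\Big)\sum_{\lambda\in\Lambda_J(X)}\lambda(u)^2.\tag{6}$$
Suppose Assumptions 1 and 2 hold, as well as Assumption 3 if $\alpha>0$. Then each $\lambda(f)$ has an unbiased estimator whose error has $\psi_q$ norm at most $C(\sigma+L)$. It uses one call if $\alpha=0$, and at most two calls with a common seed if $\alpha>0$.

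*Proof.* **The graph.** We use a hierarchical spanner of the kind in [16]. Let $\mathcal Y$ be the active level-$J$ nodes, listed in order of activation. For $j\le J$, a *$j$-leader* is the first element of $\mathcal Y$ in its half-open dyadic cube of side $h_j$. A $j$-leader is a leader at every finer level, and all elements of $\mathcal Y$ are $J$-leaders.

An ordered pair $(a,a')$ of distinct elements is an *edge* if, for some $j\le J$, both are $j$-leaders and $\|a-a'\|_\infty\le17h_j$. Edges are never removed when $X$ grows.

The largest admissible $j$ for an edge satisfies $h_j\le\|a-a'\|_\infty\le17h_j$. Suppose the edge is split by a pair $(\mathcal A,\mathcal B)$ of Lemma 2 for $\mathcal Y$. Then $h_j$ is comparable to $\operatorname{dist}(\mathcal A,\mathcal B)$, which leaves $O(1)$ levels. At each of them, $\mathcal A\cup\mathcal B$ meets $O(1)$ cubes and so contains $O(1)$ leaders. Hence there are at most $C|X|$ edges.

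**The functionals.** Write $r=\|a'-a\|$, so that $r\le17\sqrt d$ on edges. If $\alpha=0$, list $u(a)$ for $a\in\mathcal Y$, and $(u(a')-u(a))/r$ for every edge. Their estimators are
$$F(a,\xi)\qquad\text{and}\qquad G(a+U(a'-a),\xi)^\top(a'-a)/r,$$
with $U$ uniform on $[0,1]$.

If $\alpha>0$, list $u(a)$, $\partial_lu(a)$ and $h_J^{-\alpha}[\partial_lu(a+h_Je_l)-\partial_lu(a)]$ for $a\in\mathcal Y$ and $l\le d$. For every edge, also list
$$\frac{\partial_lu(a')-\partial_lu(a)}{r^\alpha}\quad(l\le d),\qquad\frac{u(a')-u(a)-\nabla u(a)^\top(a'-a)}{r^{1+\alpha}}.$$
Estimate the last functional by $[G(a+U(a'-a),\xi)-G(a,\xi)]^\top(a'-a)/r^{1+\alpha}$, and the others by direct substitution. In each case the oracle noise contributes at most $\sigma$ to the error norm, and the randomness of $U$ contributes at most $CL$.

**The inequality.** Every active level-$j$ node $y$, with $j\le J$, has a $j$-leader $a_j(y)$ within $5h_j$ in the maximum norm. To find one, pass from $y$ to a point of $X$, then to a level-$J$ node active for that point, and then to the leader of its cube. Choose $a_J(y)=y$.

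Let $\ell_a$ be the constant $u(a)$ if $\alpha=0$, and the tangent affine function of $u$ at $a$ otherwise. On active nodes, set
$$t_j(y)=\ell_{a_j(y)}(y),\qquad g_0=t_0,\qquad g_j=t_j-\mathsf Mt_{j-1}.$$
By refinement, $\sum_{j\le J}\sum_yg_j(y)\varphi_{j,y}$ has the same values and gradients on $X$ as $\sum_yu(y)\varphi_{J,y}$. The functionals attached to single nodes control the contributions to (3) of $g_0$ and of the correction in (4).

For $j\ge1$, the rows of $\mathsf M$ preserve affine functions, so
$$g_j(y)=\sum_{y'}\mathsf M_{yy'}(\ell_a-\ell_{a'})(y'),\qquad a=a_j(y),\quad a'=a_{j-1}(y').$$
Both $a$ and $a'$ are $j$-leaders, and $\|a-a'\|_\infty\le5h_j+2h_j+10h_j$. They therefore coincide or form an edge. Let $\lambda_{aa'}^2$ be the sum of squares of the functionals of that edge at $u$. Put $\gamma=1$ if $\alpha=0$ and $\gamma=\alpha$ otherwise. Since $\|y'-a'\|\le Ch_j$,
$$h_j^{-2-2\alpha}\,(\ell_a-\ell_{a'})(y')^2\le C\lambda_{aa'}^2\,(r/h_j)^{2\gamma}.$$
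An edge arises from $O(1)$ pairs $(y,y')$ per level, and only at levels with $r\le17\sqrt d\,h_j$. Over these levels, $\sum_j(r/h_j)^{2\gamma}\le C$. Jensen's inequality and (3) now give (6). ∎

**Theorem 1 (Sample Complexity).** Fix $d,L,\sigma,\alpha,q$ and $\delta\in(0,1)$. There is a constant $C$ with the following property. For every $n\ge2$ there are a Gaussian field $Z$ and an emulator such that, for every $f$ satisfying Assumption 1:

(a) The oracle $f+Z$ belongs to $\mathcal C_\alpha(f)$.

(b) Give the emulator any CRN algorithm with at most $n$ calls, and any oracle for $f$ satisfying Assumption 2 (and Assumption 3 if $\alpha>0$). It produces a transcript within total variation $\delta$ of that of the algorithm under $f+Z$.

(c) The emulator makes at most $Cn(\log n)^{2/q}$ calls. It is one-point if $\alpha=0$ and two-point if $\alpha>0$.

*Proof.* Take $J=\lceil C_0\log n\rceil$ and
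$$b_j=c\,\sigma J^{-1/2}\,2^{-(j-J)_+/2}.$$
For small $c$, Lemma 5 gives (a). Run Algorithm 1 with $Tu=\mathsf Du_J$. By Lemma 6, condition (1) holds for the functionals $C\sqrt J\lambda$ with $\lambda\in\Lambda_J(X)$. Over all labels, at most $Cn$ readings are bought.

If the readings are exact, the transcript has law $\mathbb P_{\mathsf Df_J}$. Lemma 3(b) and (5) give
$$\mathrm{KL}(\mathbb P_{\mathsf Df_J}\|\mathbb P_{\mathsf Df})\le CnJ4^{-J}.$$
By Pinsker's inequality, the total variation distance is at most $\delta/4$ for large $C_0$.

Each purchased functional has an estimator with error norm at most $\sqrt k$, where $J\le k\le CJ$. Divide the estimator by $\sqrt k$, apply Lemma 4, and multiply the output by $\sqrt k$. Use part (c) if $q=2$, and part (b) with $B=\lceil CJ\rceil$ if $q=1$. Each reading then has total variation error at most $Ce^{-J}$, including exceptional pilots. The sum of these errors is at most $\delta/4$ for large $C_0$.

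The expected number of calls up to the first exceptional pilot is at most $CnJ^{2/q}$. Stop the emulator at $4/\delta$ times this bound. By Markov's inequality and the bound on exceptional pilots, this adds at most $\delta/2$ to the error. ∎

Some analyses require bounds on every sample path. These cost two further logarithms.

**Corollary 1.** With $Cn(\log n)^{2+2/q}$ calls, Theorem 1 holds for a centered, non-Gaussian field all of whose paths satisfy $|Z|\le\sigma$, $\|\nabla Z\|\le\sigma$ and, if $\alpha>0$, $\|\nabla Z(x)-\nabla Z(x')\|\le\sigma\|x-x'\|^\alpha$.

*Proof.* Repeat the proof with $J^{-3/2}$ in place of $J^{-1/2}$, so that $k\le CJ^3$. Then clip each $\zeta_{j,y}$ at $\pm2\sqrt{\max\{j,J\}}$. The path bounds follow from $\sum_jb_j\sqrt{\max\{j,J\}}\le Cc\sigma$.

A coefficient is independent of the past when its node first becomes active. Clipping therefore changes the transcript with probability at most $2\cdot4^dn\sum_je^{-2\max\{j,J\}}$, which is negligible for large $C_0$. ∎

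The bounds in [1, 2] are almost sure statements about an infinite run. To preserve such statements, we need one field for all budgets.

**Theorem 2 (Almost Sure Complexity).** Fix $d$, $\alpha$ and $\sigma_0>0$. There are a Gaussian field $Z$, satisfying Assumptions 2 and 3 with constant $\sigma_0$, and an emulator with the following property. Let $f$ and the given oracle be as in Theorem 1, with $L$ and $\sigma$ unknown. For every CRN algorithm:

(a) Every property of the infinite transcript that holds almost surely under $f+Z$ holds almost surely under the emulator.

(b) Almost surely, the first $n$ queries are answered with $O(n\log^6n)$ calls.

The emulator is one-point if $\alpha=0$ and two-point otherwise.

*Proof.* Take $b_j=c\sigma_0(j+1)^{-2}$. Let epoch $J\ge1$ consist of queries $2^{J-1},\dots,2^J-1$. At its start, empty the reserves, and continue the existing history with $Tu=\mathsf Du_J$. By (6), we may use the functionals $\sqrt k\lambda$ with $\lambda\in\Lambda_J(X_i)$ and $k=\lceil CJ^4\rceil$. There are at most $C2^J$ of them. Generate their readings by Lemma 4(b) with $B=J^2$. None of these choices involves $L$ or $\sigma$.

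Let $\mathbb Q$ be the law of the transcript, and let $\mathbb Q_0$ be its law with exact readings. Apply the chain rule on finite horizons and pass to the limit. Lemma 3 and (5) give
$$\mathrm{KL}(\mathbb Q_0\|\mathbb P_{\mathsf Df})\le C\sum_J2^J\sum_{j>J}j^44^{-j}<\infty.$$
Given its pilot, an actual reading is a unit-variance Gaussian whose mean is off by $\sqrt k(\theta'-\theta)$. With $s=1+C(\sigma+L)$, Lemma 4(b) gives
$$\mathrm{KL}(\mathbb Q\|\mathbb Q_0)\le C\sum_J2^JJ^4s^2e^{-J^2/(Cs^2)}<\infty.$$
Hence $\mathbb Q\ll\mathbb Q_0\ll\mathbb P_{\mathsf Df}$, which proves (a).

In epoch $J$, the cost of each reading has conditional second moment at most $CJ^{12}$. The conditional means sum to at most $C2^JJ^6$, and the martingale part has variance at most $C2^JJ^{12}$. By Chebyshev's inequality, the epoch costs more than $(C+1)2^JJ^6$ with probability $O(2^{-J})$. The Borel–Cantelli lemma proves (b). ∎

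A *goal* assigns a set of acceptable outputs to each objective. Examples are approximate stationary points, second-order stationary points and global minimizers.

**Corollary 2.** Fix $d$, any class of objectives satisfying Assumption 1, and any goal. Take $\alpha=0$.

(a) Suppose a CRN algorithm succeeds with probability at least $p$ in $n$ calls, for every $f$ in the class and every oracle in $\mathcal C_0(f)$. Then a one-point algorithm succeeds with probability at least $p-\delta$ in $Cn(\log n)^{2/q}$ calls, for every oracle satisfying Assumption 2.

(b) An almost sure sample complexity $\tilde O(\epsilon^{-a})$ that holds throughout $\mathcal C_0(f)$ is attainable without CRN, with the same almost sure iteration complexity.

For $\alpha>0$, both statements hold for two-point algorithms on $\mathcal C_\alpha(f)$.

*Proof.* Success and asymptotic complexity bounds are events of the transcript. Apply Theorems 1 and 2. ∎

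**Remark 2.** Read in reverse, part (a) turns a one-point lower bound under Assumption 2 into a lower bound against unlimited seed reuse, with additive Gaussian noise and $C^1$ paths. Part (b) shows that the two exponents reported for Reg-ASTRO do not separate the two kinds of access. It neither verifies nor removes the trajectory conditions in [1, Assumptions 4 and 7].

We next show that the logarithm is necessary, and that one point per seed no longer suffices once $\alpha>0$.

**Theorem 3 (Lower Bounds).** Fix $d,L,\sigma$ and $q$. For arbitrarily large $n$, there are finite families of objectives with $L$-Lipschitz gradients and Hessians, and goals for them, with the following properties.

(a) A CRN algorithm with $n$ calls and resolution $1/n$ succeeds with probability at least $0.9$ throughout $\mathcal C_0(f)$. For one Gaussian noise field in this class, every one-point algorithm with at most $cn\log n$ calls succeeds with probability at most $0.1$ on some objective.

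(b) For fixed $\alpha>0$, a two-point algorithm with $n$ calls succeeds with probability at least $0.9$ throughout $\mathcal C_\alpha(f)$. One-point algorithms need $cn^{2/(2-\alpha)}$ calls to reach probability $2/3$ throughout this class.

*Proof.* Both lower bounds use
$$F(x,\xi)=f(x)+\tfrac\sigma4(\zeta_1\cos x_1+\zeta_2\sin x_1),$$
with independent standard Gaussians $\zeta_1,\zeta_2$. This oracle lies in every $\mathcal C_\alpha(f)$. A fresh call reveals $f(x)$ and $\partial_1f(x)$ with independent $N(0,\sigma^2/16)$ errors. All objectives below depend only on $x_1$.

(a) Let $H_{j,l}$ be the orthonormal Haar functions on $[0,1]$, for $J\le j<2J$ and $1\le l\le2^j$, extended by zero. For signs $\theta_{j,l}$, put
$$u_\theta(t)=\eta\sum_{j,l}\theta_{j,l}\int_0^tH_{j,l},\qquad\eta=cL\,32^{-J}.$$
This function is affine between consecutive points of $4^{-J}\mathbb Z$, with slopes at most $C\eta2^J$ in absolute value. Choose a smooth nondecreasing $\gamma$ that fixes these points and is constant near each of them, with $\gamma'\le2$, $|\gamma''|\le C4^J$ and $|\gamma'''|\le C16^J$. Then $f_\theta(x)=u_\theta(\gamma(x_1))$ has the required smoothness and agrees with $u_\theta$ on the grid. The goal is to name a level $j$ and recover at least three quarters of its signs.

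The CRN algorithm chooses $j$ uniformly. It evaluates each of $N_j=\lceil80\sigma^2/(J\eta^22^j)\rceil$ seeds on the grid of spacing $2^{-j-1}$ in $[0,1]e_1$. For each $l$, three values determine $\int_0^1\partial_1F(te_1,\xi)H_{j,l}(t)\,dt$, which has mean $\eta\theta_{j,l}$. Let $v_{j,l}$ be its variance. Bessel's inequality gives
$$\sum_{j,l}v_{j,l}\le\int_0^1\operatorname{Var}\partial_1F(te_1,\xi)\,dt\le2\sigma^2.$$
Return the signs of the sample means. By Chebyshev's inequality, the expected fraction of errors is at most
$$\frac1J\sum_{j,l}\frac{v_{j,l}}{2^jN_j\eta^2}\le\frac1{40}.$$
The algorithm therefore succeeds with probability at least $0.9$. Its budget is $n\asymp1/(J\eta^2)$, so $n\log n\asymp\eta^{-2}$. Its resolution is at least $4^{-J}\ge1/n$ for large $J$.

Now take uniform signs and a one-point algorithm with $N\le\sigma^2/(2048\eta^2)$ calls. Fix $j$, and compare with the experiment in which level $j$ is omitted from $u_\theta$. There the transcript is independent of the level-$j$ signs. By Hoeffding's inequality, success at level $j$ has probability at most $e^{-2^j/8}$.

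Restoring the level changes values and derivatives by at most $2\eta2^{j/2}$. By successive conditioning, the likelihood ratio has second moment at most $\exp(128N\eta^22^j/\sigma^2)\le e^{2^j/16}$. Cauchy–Schwarz bounds the true probability of success at level $j$ by $e^{-2^j/32}$. The sum over $j\ge J$ is below $0.1$ for large $J$.

(b) Take a smooth $b$ supported on $[-1,1]$, with $b'(0)>0$ and $|b''|,|b'''|\le L$. The goal is to identify the sign in $f_\pm(x)=\pm h^3b(x_1/h)$, for small $h$. The paired difference $G_1(0,\xi)-G_1(he_1,\xi)$ has mean $\pm h^2b'(0)$ and variance at most $2\sigma^2h^{2\alpha}$. Thus $n\asymp h^{2\alpha-4}$ calls suffice. A fresh call contributes $O(h^4)$ to the relative entropy between the two experiments. Pinsker's inequality then requires $\Omega(h^{-4})$ calls. ∎

## 5 Dimension-Free Complexity Analysis

The constants of Section 4 grow at least exponentially with $d$. We now remove all dependence on $d$, for $\alpha=0$ and algorithms of resolution $\rho$. There are two obstacles. Grids are too large, and converting every gradient coordinate to a reading would cost a factor $d$. We replace grids by random projections, and we build the oracle's own gradient noise into the sample path.

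Constants in this section depend only on $L,\sigma,\delta$. Let $m=\lceil C_0\log(n/\rho)\rceil$ with $C_0$ large, and redefine $h_j=m^{-j-1}$ for $0\le j\le m$. Then $h_m\le\rho/8$. Let $\omega_j$ be the volume of a ball of radius $h_j$ in $\mathbb R^m$.

Take a smooth radial cutoff on $\mathbb R^m$ with values in $[0,1]$ that equals one up to radius $1-1/m$, vanishes from radius one, and has gradient norm at most $2m$. Dilate it by $h_j$ and normalize it to a probability density $p_j$. Since $(1-1/m)^m\ge1/4$,
$$p_j\le4/\omega_j,\qquad\|\nabla p_j\|\le8m/(\omega_jh_j).\tag{7}$$
Let $\mathsf A$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries, and put $\beta=c\sigma/m$. Define a centered Gaussian field by
$$\operatorname{Cov}(Z(x),Z(x'))=\beta^2\,\mathbb E_{\mathsf A}\sum_{j=0}^mh_j^2\omega_j\int p_j(z-\mathsf Ax)\,p_j(z-\mathsf Ax')\,dz.\tag{8}$$
This covariance is stationary and smooth, so $Z$ has smooth paths. By (7) and radial symmetry, $\operatorname{Var}Z(x)\le2\beta^2$, and each unit directional derivative has variance at most $64m(m+1)\beta^2$. For small $c$, the corresponding $\psi_q$ norms are at most $\sigma/4$.

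For a finite set $S$, let $\bar u_S$ be the average of $u$ on $S$, and put $Q_S(u)=\sum_{x\in S}(u(x)-\bar u_S)^2$. Both are zero if $S$ is empty.

**Lemma 7.** The field (8) is regular. Let $X$ be $\rho$-separated with $|X|\le n$. For $1\le j\le m$, let $\mathcal S_j$ be a family of subsets of $X$ such that any two points at distance at most $8h_{j-1}$ lie in a common member. Then
$$I_X((u,0))\le C\beta^{-2}\Big[h_0^{-2}\sum_{x\in X}u(x)^2+\sum_{j=1}^mh_j^{-2}\sum_{S\in\mathcal S_j}Q_S(u)\Big].\tag{9}$$

*Proof.* Let $\mu$ have value coefficients $c_x$ and gradient coefficients $g_x$. For fixed $\mathsf A$, put
$$\phi_j(z)=\sum_x\big[c_xp_j(z-\mathsf Ax)-(\mathsf Ag_x)^\top\nabla p_j(z-\mathsf Ax)\big].$$
Then
$$\operatorname{Var}\mu(\mathsf DZ)=\beta^2\,\mathbb E_{\mathsf A}\sum_jh_j^2\omega_j\|\phi_j\|_2^2.$$
Convolution with $p_j$ is injective on compactly supported distributions. Zero variance therefore forces $c_x=0$ and $\mathsf Ag_x=0$ almost surely, which proves regularity.

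By the chi-square lower tail and a union bound, with probability at least $1/2$ we have $\|\mathsf A(x-x')\|\ge\|x-x'\|/2$ on $X$. Fix such an $\mathsf A$. Put $r_j=h_j+\dots+h_m\le h_j/(1-1/m)$, so that a ball of radius $r_j$ has volume at most $4\omega_j$. Define
$$S_j(z)=\{x\in X:\|z-\mathsf Ax\|\le r_j\},\qquad V_j(z)=\bar u_{S_j(z)},\qquad\Phi_j=\phi_j*p_{j+1}*\dots*p_m.$$
Then $\Phi_{j-1}=\Phi_j*p_{j-1}$ and $\|\Phi_j\|_2\le\|\phi_j\|_2$. Moreover, $\Phi_j$ vanishes where $S_j(z)$ is empty.

The balls of radius $h_m$ about the projected points are disjoint, so $\int\Phi_mV_m=\sum_xc_xu(x)$. Telescoping gives
$$\sum_xc_xu(x)=\sum_{j=0}^m\int\Phi_jD_j,\qquad D_0=V_0,\quad D_j=(V_j-V_{j-1}*p_{j-1})\mathbf 1_{\{S_j\ne\emptyset\}}.\tag{10}$$

We have $\|D_0\|_2^2\le4\omega_0\sum_xu(x)^2$. For $j\ge1$, Jensen's inequality gives
$$D_j(z)^2\le\sum_{x\in S_j(z)}\int p_{j-1}(z'-z)\,(u(x)-V_{j-1}(z'))^2\,dz'.$$
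Wherever the integrand is nonzero, $x\in S_{j-1}(z')$. Using (7) and integrating over $z$, we obtain
$$\|D_j\|_2^2\le\frac{16\omega_j}{\omega_{j-1}}\int Q_{S_{j-1}(z')}(u)\,dz'.$$

Set $a_x=\sum_{S\in\mathcal S_j:\,x\in S}(u(x)-\bar u_S)^2$. Two members $x,x'$ of $S_{j-1}(z')$ are at distance at most $4r_{j-1}\le8h_{j-1}$. Hence $(u(x)-u(x'))^2\le2a_x+2a_{x'}$. The identity $Q_S(u)=\frac1{2|S|}\sum_{x,x'\in S}(u(x)-u(x'))^2$ gives $Q_{S_{j-1}(z')}(u)\le2\sum_{x\in S_{j-1}(z')}a_x$. Therefore
$$\|D_j\|_2^2\le128\,\omega_j\sum_{S\in\mathcal S_j}Q_S(u).$$
Apply Cauchy–Schwarz to (10) with weights $h_j^2\omega_j$, and average over the admissible matrices $\mathsf A$. ∎

The next lemma realizes a centered noise law, approximately, as the gradient of a very small function. It is the classical lamination construction for gradient Young measures [17], with tail control.

**Lemma 8.** Let $\zeta$ be a centered random vector whose unit projections have $\psi_q$ norm at most $s$. Let $U$ be uniform on $[0,1]^d$ and let $\tau>0$. There is a smooth $\mathbb Z^d$-periodic function $w$, with mean zero and $|w|\le\tau$, such that the unit projections of $\nabla w(U)$ have $\psi_q$ norm at most $2s$. Moreover, some coupling satisfies $\mathbb P(\|\nabla w(U)-\zeta\|>\tau)\le\tau$.

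*Proof.* Replace $\zeta$ by its conditional expectation on a sufficiently fine finite partition. This preserves centering and, by Jensen's inequality, the norm bounds. We may thus assume finite support.

We claim that there is $M$ with the following property. For every bounded open set $\mathcal O$ and every $\tau'>0$, some $w\in C_c^\infty(\mathcal O)$ has $\|\nabla w\|\le M$, and its gradient at a uniform point of $\mathcal O$ is within total variation $\tau'$ of $\zeta$.

We induct on the number of atoms. For one atom, take $w=0$. Otherwise, let $a\ne0$ be an atom of mass $p$, so that the other atoms have mean $b=-pa/(1-p)$. Let $\phi$ be a slightly smoothed periodic sawtooth with slopes $1$ and $-p/(1-p)$. Multiply $t\phi(a^\top x/t)$ by a cutoff equal to one on almost all of $\mathcal O$. For small $t$, the gradient is bounded by $\|a\|+\|b\|+1$. It equals $a$ and $b$ on open sets with relative volumes arbitrarily close to $p$ and $1-p$. On the second set, add the function given by induction for the remaining atoms, translated by $-b$. This proves the claim.

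Take $\mathcal O=(0,1)^d$ and extend periodically. For small $\tau'$, the exponential moment at scale $s$ of each unit projection is at most $2+\tau'e^{(M/s)^q}\le4$. Jensen's inequality gives the norm bound $2s$. Finally, replace $w(x)$ by $w(Kx)/K$ for a large integer $K$ and subtract the mean. ∎

**Theorem 4 (Dimension-Free Sample Complexity).** Take $\alpha=0$ and $\delta\in(0,1)$. There is $C=C(L,\sigma,\delta)$ such that, for all $d\ge1$, $n\ge2$ and $\rho\in(0,1]$, some one-point emulator with at most $Cn\log^9(n/\rho)$ calls has the following property. For every $f$ and every oracle satisfying Assumptions 1 and 2, there is an oracle $F^*\in\mathcal C_0(f)$ such that the emulator reproduces, within total variation $\delta$, the transcript under $F^*$ of every CRN algorithm with at most $n$ calls and resolution $\rho$.

*Proof.* **Step 1: the Gaussian part.** We first generate the responses $(f(x),0)+\mathsf DZ_i(x)$.

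For each $1\le j\le m$, draw $m$ independent partitions of $\mathbb R^d$ by the hashing scheme of [18]. The cells of one partition are the level sets of
$$x\mapsto\big(\lfloor g_l^\top x/(16mh_{j-1})+U_l\rfloor\big)_{l\le m},$$
with independent standard Gaussian vectors $g_l$ and uniform $U_l\in[0,1]$. One coordinate separates two points at distance at most $8h_{j-1}$ with probability at most $1/(2m)$. It agrees on two points at distance at least $32mh_{j-1}$ with probability at most $1/2$.

Consequently, for any fixed $n$ points, the following hold except with probability $Cn^2m^22^{-m}$. The cells at each level give a family $\mathcal S_j$ as in Lemma 7, and the points in any such cell have diameter at most $32m^2h_j\le32$. The emulator aborts if either property fails.

Run Algorithm 1 with $Tu=(u,0)$. When a point $x$ arrives, buy a reading of $C\beta^{-1}h_0^{-1}u(x)$. For each level $j$ and each of its partitions, let $S$ be the earlier points with the same label in the cell of $x$. If $S$ is nonempty, buy a reading of $C\beta^{-1}h_j^{-1}(u(x)-\bar u_S)$. Since
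$$Q_{S\cup\{x\}}(u)-Q_S(u)=\frac{|S|}{|S|+1}(u(x)-\bar u_S)^2,$$
inequality (9) implies (1).

With exact readings, the responses have the target conditional law until an abort, whatever the partitions are. The run can thus be coupled with a target transcript that is independent of the partitions. The bound for fixed points therefore also bounds the abort probability.

To estimate $f(x)-\bar f_S$, choose $x'$ uniformly in $S$ and $U$ uniformly in $[0,1]$. Let $\bar x_S$ be the centroid of $S$. With two independent seeds, use
$$G(x'+U(x-x'),\xi)^\top(x-x')+G(x,\xi')^\top(x'-\bar x_S).$$
The second term has mean zero. The sum differs from the constant $\nabla f(x)^\top(x-\bar x_S)$ by two noise terms and a term of size at most $L\|x-x'\|^2$. Its error norm is therefore at most $Cm^2h_j$.

Hence every purchased functional has an estimator with error norm at most $Cm^3$. Apply Lemma 4(b), rescaled as in Theorem 1, with $k=\lceil Cm^6\rceil$ and $B=\lceil Cm\rceil$. There are at most $n(m^2+1)$ readings. Each has expected cost $O(m^7)$ and total variation error $O(m^3e^{-m})$. For large $C_0$, a cap of $Cnm^9$ calls leaves a total error of at most $\delta/2$ in this step.

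**Step 2: the oracle $F^*$.** Let $\bar G(z)$ be the average of a constant number of fresh gradient samples at $z$, chosen so that its directional error norms are at most $\sigma/8$.

Let $Z'$ be white noise on $\mathbb R^d$ convolved with a smooth bump supported within radius $\rho/3$. Scale it so that its value and directional gradient norms are at most $\sigma/4$. The covariance of $\mathsf DZ'(x)$ is nonsingular and does not depend on $x$.

Fix a small $\tau>0$ and put $r=\min\{\rho/3,\tau/L\}$. Choose a smooth cutoff $0\le\chi\le1$ supported in the ball of radius $r$, and a lattice $\mathcal L$, with the following property. For every $x$, all but a fraction $\tau$ of the lattice points $z$ within distance $r$ of $x$ satisfy $\chi(x-z)=1$. A thin transition layer and a fine lattice achieve this.

Give the lattice points independent uniform priorities, and set
$$\pi_z(x)=\chi(x-z)\prod_{z'\text{ before }z}(1-\chi(x-z')).$$
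These functions are smooth and nonnegative, with $\sum_z\pi_z\le1$. Also $\sum_z\|\nabla\pi_z\|\le K$ for some deterministic $K<\infty$, which may depend on $d$ and $\tau$ but does not enter the cost.

Let $w_z$ be given by Lemma 8 for $\bar G(z)-\nabla f(z)$, with tolerance $\tau/(1+K)$. With independent uniform phases $U_z\in[0,1]^d$, define
$$W(x)=\sum_{z\in\mathcal L}\pi_z(x)\,w_z(x+U_z),\qquad F^*=f+Z+Z'+W,$$
where the three noise fields are independent. Given the priorities, $W(x)$ and $\nabla W(x)$ are centered. Furthermore, $|W|\le\tau$ and
$$\Big\|\nabla W(x)-\sum_z\pi_z(x)\nabla w_z(x+U_z)\Big\|\le\tau.$$
By the triangle inequality, the directional norms of $\nabla W(x)$ are at most $\sigma/4+2\tau$. Hence $F^*\in\mathcal C_0(f)$ when $\tau\le\sigma/8$.

**Step 3: the remaining part of the response.** At a new query $x$, the emulator chooses a uniform lattice point $z$ within distance $r$ of $x$. To the response from Step 1 it adds $(0,\bar G(z))$ and a fresh copy of $\mathsf DZ'(0)$. This costs $O(1)$ calls and requires no knowledge of the functions $w_z$.

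Under $F^*$, the corresponding addition is $(W(x),\nabla f(x)+\nabla W(x))+\mathsf DZ'(x)$. It depends only on randomness within distance $\rho/3$ of $x$. By the resolution condition, no earlier query with this label has used that randomness.

The first lattice point $z$ within distance $r$ of $x$, in priority order, is uniform. Except with probability $\tau$, it has $\pi_z(x)=1$. Also $\|\nabla f(x)-\nabla f(z)\|\le\tau$. By Lemma 8, we can couple $(W(x),\nabla f(x)+\nabla W(x))$ with $(0,\bar G(z))$ to within distance $4\tau$, except with probability $2\tau$.

After the nondegenerate Gaussian $\mathsf DZ'$ is added, the total variation distance tends to zero with $\tau$, uniformly in $x$, in $f$ and in the oracle. Choose $\tau$ so that it is at most $\delta/(2n)$. Summing over the queries and adding the error of Step 1 completes the proof. ∎

**Remark 3.** Assumption 2 bounds the noise in each direction. The total gradient variance of $F^*$ can be of order $d\sigma^2$, even when that of the given oracle is smaller. Theorem 4 therefore does not give a dimension-free transfer of guarantees stated in terms of total variance.

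## 6 Concluding Remarks

For first-order oracles with light tails in fixed dimension, these results answer the question of [2] across the regularity range $0\le\alpha\le1$, up to logarithmic factors. With differentiability alone, fresh replications can replace CRN, and under sub-Gaussian noise the largest worst-case saving is exactly of order $\log n$. With Hölder or Lipschitz gradient noise, polynomial savings are possible, and paired evaluations already attain them.

Several questions remain open. We do not know the optimal overhead for subexponential noise, whether the resolution condition in Theorem 4 can be removed, or whether a dimension-free emulator exists under a total variance bound. The emulator is also efficient only in oracle calls. Making its linear algebra inexpensive is a separate problem.
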